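# Sharp Rates for Private and Robust Offline Alignment: the Price of the Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline alignment with linear rewards when preference labels are locally private and an adaptive adversary corrupts part of the data, either before privatization (CTL) or after it (LTC). We determine the minimax suboptimality of RLHF up to universal constants, jointly in the sample size, dimension, confidence level, parameter norm $B$, coverage $\kappa$, privacy level $\epsilon$ and corruption level $\alpha$. For $B\ge1$ and small errors, corruption costs $\sqrt{\kappa\alpha e^{B}}$ under CTL and $\sqrt{\kappa\,c(\epsilon)\alpha e^{B}}$ under LTC, where $c(\epsilon)=\frac{e^\epsilon+1}{e^\epsilon-1}$. This improves the main theorem of Zhou, Wu and Orabona (2025), establishes the $\sqrt{c(\epsilon)}$ separation they conjectured, and shows that it cannot be reduced. The upper bound uses a reweighted loss whose stationary points are all optimal and can be approximated in polynomial time. The lower bound covers every sequentially interactive label-private protocol. We also prove that a learner ignorant of the order cannot be optimal against all comparator policies under both orders.

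## 1. Introduction

Reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) both learn from pairwise comparisons. The comparisons may be randomized to protect the annotators, and some may be altered by an attacker. Zhou, Wu and Orabona (2025), henceforth ZWO, analyzed the two effects together for linear rewards and an adaptive adversary. Their Theorem 6.1 bounds the suboptimality of RLHF by a constant times

$$
\sqrt{d\kappa}\left(\frac{\sqrt\alpha}{\gamma}+\frac{c(\epsilon)}{\gamma}\sqrt{\frac{d+\ln(1/\delta)}{n}}+B\sqrt\lambda\right) \tag{1}
$$

under CTL. Under LTC, $c(\epsilon)\sqrt\alpha$ replaces $\sqrt\alpha$. Here $\kappa$ is a relative condition number, $\gamma\asymp e^{-B}$, and $\lambda\gtrsim\frac dn\ln(n/\delta)$.

No matching lower bound accompanies (1), so the separation it displays is between two upper bounds. ZWO conjectured that the factor $c(\epsilon)$ can be lowered to $\sqrt{c(\epsilon)}$. This leads to our question:

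> *What do privacy, adaptive corruption and their order really cost in offline alignment?*

We answer it for linear RLHF through the following contributions.

**1. The minimax rate.** We prove upper and lower bounds that match up to universal constants, at every sample size (Theorems 6.1 and 6.2). For $B\ge1$, large $n$ and small corruption, the rate is

$$
\sqrt{\kappa}\left(\sqrt{\frac{\eta}{\gamma}}+\frac{\sqrt{\gamma+\nu}}{\gamma}\sqrt{\frac{d+\ln(1/\delta)}{n}}\right),\qquad
\eta=\begin{cases}\alpha&\text{CTL},\\ c(\epsilon)\alpha&\text{LTC},\end{cases} \tag{2}
$$

where $\nu=e^\epsilon/(e^\epsilon-1)^2$. The upper bound also allows corruption of prompts and responses.

**2. The size of the separation.** The corruption term in (2) is smaller than in (1) by a factor $\sqrt{d/\gamma}$ under CTL and $\sqrt{d\,c(\epsilon)/\gamma}$ under LTC. The two orders are separated by $\sqrt{c(\epsilon)}$, and no choice of randomizer removes this factor.

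**3. An efficient optimal estimator.** We multiply each gradient of the debiased log loss by a scalar weight. Every approximate stationary point is then minimax optimal, without knowledge of $\alpha$ or the order (Theorem 5.2). The unweighted loss is provably suboptimal (Proposition 5.3). The new estimator also improves ZWO's DPO bound.

**4. The need to know the order.** For large $c(\epsilon)$, a learner that is optimal under CTL can suffer constant suboptimality under LTC, even for arbitrarily small $\alpha$ (Theorem 6.3).

## 2. Related Work

**Private and robust alignment.** ZWO is the closest work. We take from it the setting, the reduction to logistic regression, and the split of the gradient into sampling, privacy and corruption terms. For general policy classes, Zhou, Wu, Weng and Orabona (2025) obtain corruption terms $\sqrt\alpha$ and $\sqrt{c(\epsilon)\alpha}$, which Weng, He and Zhou (2026) improve to $\alpha$ and $c(\epsilon)\alpha$. Both papers assume Huber corruption, where the adversary cannot choose which samples to attack. Theorem 6.2 shows that linear dependence on $\alpha$ is impossible in the present setting.

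**Privacy or corruption alone.** Zhu, Jiao and Jordan (2023) analyze pessimistic maximum likelihood on clean data. Chowdhury, Zhou and Natarajan (2023) add label privacy, with bounds that match up to a factor exponential in $B$. Zhang et al. (2022) and Mandal et al. (2024) study corruption without privacy, in offline RL and RLHF respectively. In estimation problems of mean type, Cheu, Smith and Ullman (2021) and Zhou and Zhang (2024) show that local privacy amplifies later corruption. Our LTC attack uses their contraction idea.

**Losses for logistic regression.** Our loss is a member of the Beta family of Buja, Stuetzle and Shen (2005), debiased as in Natarajan et al. (2013). Several other ingredients have precedents:

- bounded-influence score equations (Künsch, Stefanski and Carroll, 1989);
- guarantees for stationary points of nonconvex losses (Mei, Bai and Montanari, 2018);
- dimension-free rates for generalized linear models (Kakade et al., 2011);
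- hard instances in the flat part of the sigmoid (Hazan, Koren and Levy, 2014).

## 3. Preliminaries

**Offline alignment.** The clean data are $n$ i.i.d. samples. Each has a prompt $s_i\sim\rho$, two independent responses $a_i^0,a_i^1\sim\pi_{\rm sft}(\cdot|s_i)$, and a label $y_i\in\{0,1\}$ with

$$
\mathbb P(y_i=1\mid s_i,a_i^0,a_i^1)=\sigma(\langle\theta^\star,x_i\rangle),\qquad x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0),
$$

where $\sigma(u)=1/(1+e^{-u})$. We assume $\|\phi\|\le1/2$ and $\theta^\star\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$. Thus $\|x_i\|\le1$, as in Section 5 of ZWO. Their additional constraint $\langle 1,\theta\rangle=0$ amounts to working in dimension $d-1$.

Let $J(\pi)=\mathbb E_{s\sim\rho,a\sim\pi}\langle\theta^\star,\phi(s,a)\rangle$, let $\pi^\star$ maximize $J$, and put $\mathrm{SubOpt}(\hat\pi,\pi^\dagger)=J(\pi^\dagger)-J(\hat\pi)$. The learner knows $\rho,\phi,B$ and a reference policy $\pi_{\rm ref}$. Like ZWO, we assume that maximization over policies can be carried out exactly.

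**Definition 3.1 (Relative condition number).** Let $\Sigma_{\pi,\pi'}$ be the second moment matrix of $\phi(s,a)-\phi(s,a')$ for $s\sim\rho$ and independent $a\sim\pi(\cdot|s)$, $a'\sim\pi'(\cdot|s)$. Put $\Sigma=\Sigma_{\pi_{\rm sft},\pi_{\rm sft}}$ and
$$\kappa(\pi)=\inf\{\kappa\ge0:\Sigma_{\pi,\pi_{\rm ref}}\preceq\kappa\Sigma\}.$$

**Privacy.** In an *$\epsilon$-private protocol*, user $i$ with label $y$ sends a message drawn from $Q_i(\cdot|y)$, where $Q_i(\cdot|y)\le e^\epsilon Q_i(\cdot|1-y)$. The kernel may depend on all prompts and responses, on public randomness, and on the messages received so far. Our algorithm uses only randomized response (RR), which reports $y$ with probability $\sigma(\epsilon)$ and $1-y$ otherwise. We allow $\epsilon\in(0,\infty]$.

**Definition 3.2 (Corruption).** An adversary inspects the clean data and replaces at most $\alpha_1n$ samples. The labels are then privatized with fresh randomness. The adversary may also inspect the privatized samples and replace at most $\alpha_2n$ of them. CTL is the case $(\alpha_1,\alpha_2)=(\alpha,0)$, and LTC is the case $(0,\alpha)$.

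A replacement may change the prompt and responses, although our lower bounds never use this freedom. Under RR, we write $(\hat x_i,z_i)$ for the received data and $\hat\Sigma=\frac1n\sum_i\hat x_i\hat x_i^\top$.

**Rates.** Throughout, $\delta\in(0,1/10]$, and $C$ is a universal constant that may change between occurrences. Put

$$
c=c(\epsilon),\quad \nu=\frac{c^2-1}{4},\quad \gamma=\sigma'(B),\quad \bar B=\min\{1,B\},\quad \ell=\ln\frac1\delta .
$$

The effective corruption level and the effective noise level are

$$
\eta=\alpha_1+c\,\alpha_2,\qquad \omega=\frac1\gamma\sqrt{\frac{\gamma+\nu}{n}} .
$$

Our results are stated in terms of

$$
\mathcal E_0^2=\min\{d\omega^2,\bar B\omega\}+\omega^2\ell,\qquad \mathcal E^2=\frac{\bar B\eta}{\gamma}+\mathcal E_0^2,\qquad \Gamma=\min\{B,\ln(1+\mathcal E)\},
$$

$$
S(\kappa,\mathcal E)=\min\left\{B,\ \sqrt\kappa\,\ln(1+\mathcal E),\ \sqrt{B\ln\left(1+\kappa\mathcal E^2/B\right)}\right\}.
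$$

We will show that $\Gamma$ is the minimax estimation error and $S$ is the minimax suboptimality.

## 4. From Policies to Parameters

Our reduction tracks the error in the $\Sigma$-norm and the Euclidean norm together, through the envelope

$$
U(\Delta)=\min\left\{\ln(1+\mathcal E),\ \mathcal E\exp\left(-\frac{\|\Delta\|^2}{256B}\right)\right\}.
$$

Suppose that $\hat\theta\in\Theta$ and a constant $C_1\ge1$ satisfy

$$
\|\hat\theta-\theta^\star\|_\Sigma\le C_1U(\hat\theta-\theta^\star), \tag{3}
$$

and that, for all $\|\Delta\|\le2B$,

$$
\|\Delta\|_\Sigma\le2\|\Delta\|_{\hat\Sigma}+C_1U(\Delta),\qquad \|\Delta\|_{\hat\Sigma}\le2\|\Delta\|_{\Sigma}+C_1U(\Delta). \tag{4}
$$

Write $\mu_\pi=\mathbb E_{\rho,\pi}\phi-\mathbb E_{\rho,\pi_{\rm ref}}\phi$. We consider two rules for choosing $\hat\pi$.

- The *pessimistic rule* maximizes $\min_{\theta\in\mathcal C}\langle\mu_\pi,\theta\rangle$, where $\mathcal C=\{\theta\in\Theta:\|\theta-\hat\theta\|_{\hat\Sigma}\le3C_1U(\theta-\hat\theta)\}$. Like the rule of ZWO, it needs the corruption level and the order.
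- The *budgeted rule* maximizes $\langle\mu_\pi,\hat\theta\rangle$ subject to $\kappa(\pi)\le\kappa$. It needs $\pi_{\rm sft}$ and a budget $\kappa$, but no information about the corruption.

**Proposition 4.1.** *Assume (3) and (4). The pessimistic rule satisfies $\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le C'S(\kappa(\pi^\dagger),\mathcal E)$ for every $\pi^\dagger$. The budgeted rule satisfies $\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le C'S(\kappa,\mathcal E)$ whenever $\kappa(\pi^\dagger)\le\kappa$. The constant $C'$ depends only on $C_1$.*

The proof is in Appendix A.1.

## 5. Optimal Estimation Under Privacy and Corruption

### 5.1 The Algorithm

> **Algorithm 1 (Reweighted private and robust estimation).**
>
> 1. Each user applies RR to their label.
> 2. With $\psi(z)=c\,(z+\sigma(\epsilon)-1)$ and $w(u)=(\gamma/\sigma'(u))^{7/8}$, the analyzer forms
> $$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\int_0^{\langle\theta,\hat x_i\rangle}w(u)\big(\sigma(u)-\psi(z_i)\big)\,du .$$
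> 3. It returns any $\hat\theta\in\Theta$ such that
> $$\langle\nabla\mathcal L(\hat\theta),\hat\theta-\theta\rangle\le1/n\quad\text{for all }\theta\in\Theta. \tag{5}$$

We have $\psi(0)\le0$, $\psi(1)\ge1$ and $\psi(1)-\psi(0)=c$. If $z$ is the RR output for $y$, then $\psi(z)$ has mean $y$ and variance $\nu$.

Taking $w\equiv1$ recovers the loss of ZWO. They bound the corrupted part of its gradient by Cauchy–Schwarz. Bounding each corrupted term separately already gives a corruption error $\sqrt{B\eta/\gamma}$. The weight makes the bound sharp for all $B$ and $d$. It emphasizes comparisons whose fitted logit is near $\pm B$, which are the least informative ones and determine the worst case.

The loss is not convex, but gradient descent finds a point satisfying (5).

**Proposition 5.1.** *Projected gradient descent on $\Theta$, started at $0$ with step size $1/(2c)$, meets (5) within $\lceil64B^3c^2n^2\rceil$ steps.*

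### 5.2 Error Bounds

**Theorem 5.2.** *There is a universal $C_1$ such that, with probability at least $1-\delta$, (4) holds and every $\hat\theta\in\Theta$ obeying (5) satisfies (3). In particular,*

$$
\|\hat\theta-\theta^\star\|_\Sigma\le C\,\Gamma .
$$

*If $\Sigma\succeq\xi I$ with $\xi>0$, then on the same event*

$$
\|\hat\theta-\theta^\star\|\le C\left(\frac{\eta}{\gamma\xi}+\frac{\mathcal E_0}{\sqrt\xi}\right).
$$

The proof is in Appendix A.3. Since $\gamma+\nu\le c^2/4$,

$$
\Gamma\le\mathcal E\le\sqrt{\frac\eta\gamma}+\frac{c}{2\gamma}\sqrt{\frac{d+\ell}{n}}. \tag{6}
$$

Together with (4), this sharpens Theorem 5.4 of ZWO. Because $d\le1/\xi$, the Euclidean bound is at least as strong as their Theorem 5.7.

No analysis of the unweighted loss can give Theorem 5.2, as the next result shows.

**Proposition 5.3.** *Let $\eta=0$ and $\epsilon\ge B$. There are logistic regression instances, indexed by $B$, with $\Gamma\le C\sqrt\ell\,e^{-B/8}$, on which every minimizer of the unweighted loss over $\Theta$ has $\Sigma$-norm error at least $B/12$ with probability tending to one as $B\to\infty$.*

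## 6. Combining the Pieces: Suboptimality of RLHF and DPO

### 6.1 RLHF

**Theorem 6.1 (Upper bound).** *With probability at least $1-\delta$, Algorithm 1 followed by the pessimistic rule satisfies*

$$
\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le C\,S(\kappa(\pi^\dagger),\mathcal E)\qquad\text{for all }\pi^\dagger .
$$

*With the budgeted rule, the bound is $C\,S(\kappa,\mathcal E)$ for all $\pi^\dagger$ with $\kappa(\pi^\dagger)\le\kappa$.*

This is Proposition 4.1 applied on the event of Theorem 5.2. Its converse is proved in Appendix A.5.

**Theorem 6.2 (Lower bound).** *Let $n\ge1$, $d\ge2$, $\kappa\ge2$, $B>0$, $\epsilon\in(0,\infty]$ and $\alpha_1,\alpha_2\in[0,1/2)$. For every $\epsilon$-private protocol and every learner, there are an instance with $\pi_{\rm ref}=\pi_{\rm sft}$ and $\kappa(\pi^\star)\le\kappa$, and an adversary that changes only labels or messages, such that*

$$
\mathbb P\big(\mathrm{SubOpt}(\hat\pi,\pi^\star)\ge S(\kappa,\mathcal E)/C\big)>\delta .
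$$

*Likewise, every estimator has $\mathbb P(\|\hat\theta-\theta^\star\|_\Sigma\ge\Gamma/C)>\delta$ on some instance. Both statements hold even if everything about the instance except $\theta^\star$ is known.*

**Comparison with earlier bounds.** By $S\le\sqrt\kappa\,\mathcal E$ and (6), Theorem 6.1 improves on (1) by a factor of order at least $\sqrt d$ for all parameter values. If $B\ge1$, $d\omega\le1$ and $\kappa\mathcal E^2\le1$, then $S$ has the order given in (2). When $\mathcal E>1$, the rate grows at most logarithmically in $\mathcal E$.

**The gap between the two orders.** Concavity of the logarithm gives $S(\kappa,A\mathcal E)\le A\,S(\kappa,\mathcal E)$ for $A\ge1$. Hence LTC is never worse than CTL by more than $O(\sqrt c)$. This factor is attained whenever (2) applies under both orders and corruption dominates under CTL.

### 6.2 When the Order Is Unknown

The pessimistic rule needs $\eta$ and adapts to $\kappa$, while the budgeted rule needs $\kappa$ and adapts to $\eta$. No learner adapts to both.

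**Theorem 6.3.** *Let $d\ge2$, $\kappa\ge2$, $\alpha\in(0,1/2)$ and $S_L=S(\kappa,\sqrt{\bar Bc\alpha/\gamma})$. There are two instances, differing only in $\theta^\star$, such that for every $\epsilon$-private protocol and learner, the event $\mathrm{SubOpt}(\hat\pi,\pi^\star)\ge S_L/C$ has probability at least $7/16$ in one of these situations:*

1. *the first instance, which has $\kappa(\pi^\star)\le\kappa$, without corruption;*
2. *the second instance, which has $\kappa(\pi^\star)=1$, under an LTC adversary with budget $\alpha$.*

To see the consequence, take $B=1$, $\kappa=1/(c\alpha)\ge2$, and $n$ so large that $\mathcal E_0^2\le\alpha$. Then $S_L\asymp1$, while the CTL rate is $O(1/\sqrt c)$. For large $c$, a learner attaining the CTL rate avoids the first situation. It therefore has constant suboptimality in the second, where knowing the order would give $O(\sqrt{c\alpha})$.

### 6.3 DPO

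Let $\Pi$ be the class of policies $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$, and suppose $\pi_{\rm sft}=\pi_{\theta_{\rm sft}}$. The optimum of the objective with KL penalty $\beta$ is $\pi^\star_\beta=\pi_{\theta_{\rm sft}+\theta^\star/\beta}$. Let $\kappa_\Pi$ be the least number with $\Sigma_{\pi,\pi}\preceq\kappa_\Pi\Sigma$ for all $\pi\in\Pi$.

**Theorem 6.4.** *With probability at least $1-\delta$, the policy $\hat\pi=\pi_{\theta_{\rm sft}+\hat\theta/\beta}$ satisfies*

$$
\mathrm{SubOpt}(\hat\pi,\pi^\star_\beta)\le C\,\frac B\beta\sqrt{\kappa_\Pi}\;\Gamma .
$$

Here $B/\beta$ is the radius in policy parameters. By (6), this improves Theorem 6.3 of ZWO and reduces its separation factor to $\sqrt c$.

## 7. Discussion and Conclusion

For linear RLHF under a relative condition number, the order of privacy and corruption affects the minimax rate only through $\eta=\alpha_1+c(\epsilon)\alpha_2$. Randomized response is optimal up to constants, and corrupting prompts and responses is no more harmful than corrupting labels.

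The DPO and uniform-coverage results are upper bounds only. The polynomial running time concerns estimation and not the policy step. We leave approximate local privacy and nonlinear reward classes open.

## Appendix A. Proofs

For $|b|\le B$ and $t=B-|b|$, we will repeatedly use

$$
\tfrac14e^{-B}\le\gamma\le e^{-B},\qquad \tfrac14\gamma e^t\le\sigma'(b)\le\gamma e^t,\qquad |w'(b)|\le w(b)\le\min\{1,4e^{-7t/8}\}. \tag{7}
$$

These follow from $\frac14e^{-|b|}\le\sigma'(b)\le e^{-|b|}$, $\sigma'(b)\ge\gamma$ and $|(\ln\sigma')'|\le1$. Since $\gamma\le1/4$, we also have

$$
1\le c\le c^2=1+4\nu\le1+\nu/\gamma=n\gamma\omega^2. \tag{8}
$$

### A.1 Proof of Proposition 4.1

Let $\|\Delta\|\le2B$ and $\|\Delta\|_\Sigma\le7C_1U(\Delta)$. Fix $\pi$ and put $g=|\langle\mu_\pi,\Delta\rangle|$. Then $g\le\|\Delta\|\le2B$, and Jensen's inequality gives
$$g^2\le\Delta^\top\Sigma_{\pi,\pi_{\rm ref}}\Delta\le\kappa(\pi)\|\Delta\|_\Sigma^2.$$

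The first entry of $U$ yields $g\le7C_1\sqrt{\kappa(\pi)}\ln(1+\mathcal E)$. With $p=g^2/(128B)$, the second entry and $g\le\|\Delta\|$ yield

$$
e^p-1\le pe^p\le C_1^2\kappa(\pi)\mathcal E^2/B .
$$

Hence $p\le C_1^2\ln(1+\kappa(\pi)\mathcal E^2/B)$. Combining the three bounds,

$$
|\langle\mu_\pi,\Delta\rangle|\le12C_1S(\kappa(\pi),\mathcal E). \tag{9}
$$

By (3) and (4), $\theta^\star\in\mathcal C$, and each $\theta\in\mathcal C$ has $\|\theta-\hat\theta\|_\Sigma\le7C_1U(\theta-\hat\theta)$. For the pessimistic rule, it follows that

$$
\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le\langle\mu_{\pi^\dagger},\theta^\star\rangle-\min_{\theta\in\mathcal C}\langle\mu_{\pi^\dagger},\theta\rangle\le2\max_{\theta\in\mathcal C}|\langle\mu_{\pi^\dagger},\theta-\hat\theta\rangle| .
$$

For the budgeted rule, $\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le\langle\mu_{\pi^\dagger}-\mu_{\hat\pi},\theta^\star-\hat\theta\rangle$. In both cases (9) completes the proof. ∎

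### A.2 Proof of Proposition 5.1

By (7) and $|\sigma(u)-\psi(z)|\le c$, the loss is $c$-Lipschitz and $2c$-smooth on $\Theta$. A step $\theta\mapsto\theta^+$ satisfies the projection inequality

$$
\langle\nabla\mathcal L(\theta),\theta^+-\theta'\rangle\le2c\langle\theta-\theta^+,\theta^+-\theta'\rangle\qquad(\theta'\in\Theta).
$$

Taking $\theta'=\theta$ and using smoothness gives $\mathcal L(\theta^+)\le\mathcal L(\theta)-c\|\theta^+-\theta\|^2$. Since $\mathcal L(0)=0$ and $\mathcal L\ge-Bc$, one of the first $T$ steps has $\|\theta^+-\theta\|^2\le B/T$. At that step, the projection inequality and smoothness give $\langle\nabla\mathcal L(\theta^+),\theta^+-\theta'\rangle\le8Bc\sqrt{B/T}$ for all $\theta'\in\Theta$. This is at most $1/n$ for the stated $T$. ∎

### A.3 Proof of Theorem 5.2

For $\theta\in\Theta$, write

$$
\Delta=\theta-\theta^\star,\qquad R=\|\Delta\|_\Sigma,\qquad\tau=2B-\|\theta+\theta^\star\| .
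$$

We will show that the signal in $\langle\nabla\mathcal L(\theta),\Delta\rangle$ grows exponentially in $\tau$, whereas noise and corruption grow polynomially.

For $\|x\|\le1$, put $b=\langle\theta^\star,x\rangle$, $t(x)=B-|b|$, $u=\langle x,\Delta\rangle$ and $h_x(u)=w(b+u)u$. For integers $k\ge1$, define

$$
K_k=\{\Delta:\ \theta^\star+\Delta\in\Theta,\ \|\Delta\|^2\le4Bk,\ |\langle\theta^\star,\Delta\rangle|\le3Bk\}.
$$

This set is compact and convex and contains $0$. We use four claims, proved in Appendix B.

**Claim A.1.** *(i) We have $\|\Delta\|^2\le4B\tau$ and $\tau\le2t(x)+|u|$. If $\tau\le k$, then $\Delta\in K_k$.*

*(ii) For $\Delta\in K_k$, we have $|h_x(u)|\le Ck^2\min\{1,\|\Delta\|\}$ and $|h_x'(u)|\le Ck^2/(1+t(x))$.*

**Claim A.2.** *For a clean sample $(x,y)$, there is a function $g=g_{x,y}$ on $\{u:|b+u|\le B\}$ with $g(0)=0$ and $|g|\le32$ such that*

$$
(\sigma(b+u)-y)h_x(u)\ge g(u),\qquad \mathbb E[g(u)\mid x]\ge\gamma e^{(2t(x)+|u|)/16}\,u\sinh(u/16).
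$$

*It is $L$-Lipschitz, where $\mathbb E[L^2\mid x]\le128\gamma e^{-t(x)/4}$.*

**Claim A.3.** *In the setting of Lemma C.2, let $K=K_k$, $M\le Ck^2c$, and $(1+t(x_i))\,\mathbb E[L_i^2\mid x_i]\le Ck^4(\gamma+\nu)$. With probability at least $1-2^{-k}\delta/3$,*

$$
|Z(\Delta)|\le\tfrac{\gamma}{128}\|\Delta\|_A^2+Ck^5\gamma\mathcal E_0^2\qquad\text{for all }\Delta\in K_k .
$$

**Claim A.4.** *With probability at least $1-\delta/3$, the following holds. If $\Sigma'$ is the empirical second moment matrix after any $\eta n$ or fewer of the $x_i$ are replaced by vectors in the unit ball, then for all $\|\Delta\|\le2B$,*

$$
\left|\|\Delta\|_{\Sigma'}^2-\|\Delta\|_\Sigma^2\right|\le\tfrac12\|\Delta\|_\Sigma^2+\eta\|\Delta\|^2+Ce^{-B/4}\mathcal E_0^2 .
$$

**Decomposition.** Let $(\bar x_i,\bar y_i)$ be the data entering the randomizer and $\bar z_i$ its outputs. Put $\zeta_i=\psi(\bar z_i)-\bar y_i$. For $\Delta\in K_k$, let $H$ be the bound on $|h_x|$ in Claim A.1(ii). We have

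$$
\langle\nabla\mathcal L(\theta),\Delta\rangle=\frac1n\sum_i\big(\sigma(\langle\theta,\hat x_i\rangle)-\psi(z_i)\big)h_{\hat x_i}(\langle\hat x_i,\Delta\rangle).
$$

Replacing $(\hat x_i,z_i)$ by $(\bar x_i,\bar z_i)$ changes this by at most $2c\alpha_2H$. Next write $\psi(\bar z_i)=\bar y_i+\zeta_i$. In the part without $\zeta_i$, replacing $(\bar x_i,\bar y_i)$ by $(x_i,y_i)$ costs at most $2\alpha_1H$. Thus

$$
\langle\nabla\mathcal L(\theta),\Delta\rangle\ge\underbrace{\frac1n\sum_ig_{x_i,y_i}(\langle x_i,\Delta\rangle)}_{\mathcal T_{\rm clean}}-\underbrace{\frac1n\sum_i\zeta_ih_{\bar x_i}(\langle\bar x_i,\Delta\rangle)}_{\mathcal T_{\rm privacy}}-2\eta H. \tag{10}
$$

**The clean term.** The map $q\mapsto\sqrt q\sinh(\sqrt q/16)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Claims A.1(i) and A.2 and Jensen's inequality give $\mathbb E\mathcal T_{\rm clean}\ge\gamma e^{\tau/16}R\sinh(R/16)$. By Claim A.3, uniformly on $K_k$,

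$$
\mathcal T_{\rm clean}\ge\gamma e^{\tau/16}R\sinh(R/16)-\tfrac\gamma{128}R^2-Ck^5\gamma\mathcal E_0^2 .
$$

**The privacy term.** Condition on $(\bar x_i,\bar y_i)_{i\le n}$. The $\zeta_i$ are then independent and centered, with variance $\nu$ and $|\zeta_i|\le c$. By Claim A.1(ii), Claim A.3 applies with $L_i=Ck^2|\zeta_i|/(1+t(\bar x_i))$ and $A=\frac1n\sum_i\bar x_i\bar x_i^\top$. Bounding $\|\Delta\|_A^2$ by Claim A.4 gives, uniformly on $K_k$,

$$
|\mathcal T_{\rm privacy}|\le\tfrac{3\gamma}{256}R^2+\gamma\eta\|\Delta\|^2+Ck^5\gamma\mathcal E_0^2 .
$$

Here $\gamma\|\Delta\|^2\le C\min\{1,\|\Delta\|\}$, since $\|\Delta\|\le2B$ and $\gamma\le e^{-B}$.

**Combining the terms.** With probability at least $1-\delta$, Claim A.4 and both uniform bounds hold for all $k$. Take $\theta=\hat\theta$ and $k=\lfloor\tau\rfloor+1$. By (5) and (8), the left side of (10) is at most $1/n\le\gamma\mathcal E_0^2$. Since $R\sinh(R/16)\ge R^2/16$, the two $R^2$ terms use up at most half of the signal. Finally, $k^5\le Ce^{\tau/32}$. Therefore

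$$
e^{\tau/32}R\sinh(R/16)\le C\left(\frac{\eta\min\{1,\|\Delta\|\}}{\gamma}+\mathcal E_0^2\right)\le2C\mathcal E^2. \tag{11}
$$

As $\tau\ge\|\Delta\|^2/(4B)$, this gives $R\le C\mathcal E\exp(-\|\Delta\|^2/(256B))$. If $\mathcal E\le1$, it follows that $R\le C\ln(1+\mathcal E)$. If $\mathcal E>1$, then either $R\le1$ or $\sinh(R/16)\le C\mathcal E^2$, and the same conclusion holds. This proves (3).

If $\Sigma\succeq\xi I$, then (11) gives $\xi\|\Delta\|^2\le C(\eta\|\Delta\|/\gamma+\mathcal E_0^2)$, which implies the Euclidean bound.

**Proof of (4).** Let $\|\Delta\|\le2B$. Since $B^2\le(1+B)^2\bar B$, we have $\eta\|\Delta\|^2\le4(1+B)^2\gamma\mathcal E^2\le Ce^{-B/4}\mathcal E^2$. Both norms in (4) are at most $2B$. By Claim A.4, each is therefore at most twice the other plus $C\min\{B,e^{-B/8}\mathcal E\}$.

It remains to show that this minimum is at most $8U(\Delta)$. For the second entry of $U$, use $\|\Delta\|^2/(256B)\le B/64$. For the first entry, if $\mathcal E\ge e^{B/8}$ then $B\le8\ln(1+\mathcal E)$. Otherwise $e^{-B/8}\mathcal E\le\min\{1,\mathcal E\}\le2\ln(1+\mathcal E)$. ∎

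### A.4 Proof of Proposition 5.3

Take $n=\lceil e^{3B/2}\rceil$, $d=n^3+1$ and $\theta^\star=Be_0$. Let $x=e_0$ with probability $1/2$, and otherwise let $x$ be uniform on $e_1,\dots,e_{n^3}$. For $B\ge1$ we have $\nu\le Ce^{-B}$, so $\omega\le Ce^{-B/4}$ and $\Gamma\le C\sqrt\ell e^{-B/8}$.

A minimizer $\theta$ of the unweighted loss has negative gradient $\Lambda\theta$ for some $\Lambda\ge0$. With probability tending to one, at least $n/4$ of the vectors $e_j$, $j\ge1$, occur exactly once. One of them has $|\theta_j|\le2B/\sqrt n\le1$ for large $B$. For that coordinate and its sample $i$,

$$
\Lambda|\theta_j|=\frac{|\psi(z_i)-\sigma(\theta_j)|}{n}\ge\frac1{4n},\qquad\text{so}\qquad\Lambda\ge\frac1{8B\sqrt n}.
$$

Coordinate $0$ gives $\Lambda\theta_0\le(e^\epsilon-1)^{-1}+e^{-\theta_0}\le3e^{-\theta_0}$. If $\theta_0\ge7B/8$, then $7/(64\sqrt n)\le3e^{-7B/8}$, which is false for large $B$. Hence $\|\theta-\theta^\star\|_\Sigma\ge B/(8\sqrt2)\ge B/12$. ∎

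### A.5 Proof of Theorem 6.2

Since $\eta\le2\max\{\alpha_1,c\alpha_2\}$, we may assume, at the cost of a constant, that only one corruption stage is active. Call its budget $\alpha$.

**Reduction to RR.** For a private kernel write $Q_y=Q(\cdot|y)$, and set $M_y=(e^\epsilon Q_y-Q_{1-y})/(e^\epsilon-1)$, with $M_y=Q_y$ if $\epsilon=\infty$. These are probability measures, and
$$Q_y=\sigma(\epsilon)M_y+\sigma(-\epsilon)M_{1-y}.$$
This is the factorization of Kairouz, Oh and Viswanath (2015). It shows that an uncorrupted transcript is a randomized function of the prompts, responses and RR outputs. It also gives $\mathrm{TV}(Q_0,Q_1)\le1/c$.

**The instances.** Fix $t\in[\bar B,B]$, an integer $1\le m\le d-1$, $q\in(0,1]$ and $0<D\le t/(4\sqrt m)$. Put

$$
r=\sqrt q\,D,\qquad G=\min\{\tfrac12\sqrt{tB},\sqrt\kappa\,r\}.
$$

For $v\in\{\pm1\}^m$ and $1\le j\le m$, define

$$
\theta_v=\Big(B-\frac t4\Big)e_0+\frac{\sqrt{tB}}{2\sqrt m}\sum_{j=1}^mv_je_j,\qquad x_{j,\pm}=\Big(1-\frac t{4B}\Big)e_0\pm\frac{2D\sqrt m}{\sqrt{tB}}e_j .
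$$

Both $\|\theta_v\|^2/B^2$ and $\|x_{j,\pm}\|^2$ are at most $(1-\frac t{4B})^2+\frac t{4B}\le1$. Moreover,

$$
\langle\theta_v,x_{j,\pm}\rangle=(B-t/4)^2/B\pm Dv_j\in[B-3t/4,\,B].
$$

There are three kinds of prompts.

- Each prompt $(j,\pm)$ has probability $q/(4m)$ and two responses, with features $x_{j,\pm}/2$ and $-x_{j,\pm}/2$. The policy $\pi_{\rm sft}$ is uniform on them.
- A *decision prompt* has probability $1/2$. It has a null response with feature $0$, which $\pi_{\rm sft}$ always plays. For each $v'\in\{\pm1\}^m$ it also has a response with feature $\frac{G}{\sqrt{tBm}}\sum_jv'_je_j$.
- The remaining probability goes to a prompt whose only feature is $0$.

All features have norm at most $1/2$. Action sets can be made equal in size by duplicating responses.

The matrix $\Sigma$ is diagonal, with $\Sigma_{jj}=r^2/(tB)$ for $1\le j\le m$. The optimal policy plays $x_{j,\pm}/2$ at prompt $(j,\pm)$ and $v'=v$ at the decision prompt. The prompts $(j,\pm)$ contribute exactly $\Sigma$ to $\Sigma_{\pi^\star,\pi_{\rm sft}}$, and the decision prompt adds a rank-one matrix. Hence

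$$
\kappa(\pi^\star)=1+G^2/(2r^2)\le1+\kappa/2\le\kappa .
$$

For a policy, let $\bar v\in[-1,1]^m$ be its mean choice at the decision prompt, counting the null response as $0$. For an estimator, let $\bar v_j\in\{\pm1\}$ be the sign of $\hat\theta_j$. With $H_v=\frac12(1-\langle v,\bar v\rangle/m)\in[0,1]$, we have respectively

$$
\mathrm{SubOpt}(\hat\pi,\pi^\star)\ge GH_v/2,\qquad\|\hat\theta-\theta_v\|_\Sigma^2\ge r^2H_v/4. \tag{12}
$$

**Information.** Flipping $v_j$ affects a sample only if its prompt is $(j,\pm)$ and its responses differ. This event has probability $q/(4m)$. On it, the two label probabilities satisfy $|p-p'|\le2D\gamma e^t$ by (7). The $\chi^2$-divergence between the RR outputs is $(p-p')^2/(\nu+p'(1-p'))$, and $p'(1-p')\ge\gamma$. Uncorrupted transcripts at neighboring vertices therefore satisfy

$$
\mathrm{KL}\le\frac{qD^2e^{2t}}{m\omega^2}. \tag{13}
$$

We now choose $m,q,D$ so that, for some $v$ and some admissible adversary,

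$$
r\ge\tfrac1{10}\min\{t,\mathcal Ee^{-t}\}\qquad\text{and}\qquad\mathbb P_v(H_v\ge1/8)>\delta. \tag{14}
$$

The choice depends on which of the three terms of $\mathcal E^2$ is largest. That term is at least $\mathcal E^2/3$.

**Case 1: $\bar B\eta/\gamma$ is largest.** Put $A=\eta e^{-t}/\gamma$ and take

$$
m=1,\qquad q=\min\{1,A/\bar B\},\qquad D=\tfrac14\min\{t,\max\{\bar B,A\}\}.
$$

Checking $A\le\bar B$ and $A>\bar B$ separately gives $qD\le A/4$ and $r\ge\frac14\min\{t,\sqrt{A\bar B}\}$. This proves the first part of (14).

Under $v=+1$ the adversary does nothing. Under $v=-1$ it uses a maximal coupling to give each label (CTL) or message (LTC) the conditional law it would have under $v=+1$. The conditioning is on the prompts, responses, public randomness and received history. A change occurs with probability $|p-p'|$ under CTL, and at most $|p-p'|/c$ under LTC. The expected number of changes is thus at most

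$$
n\cdot\frac q4\cdot2D\gamma e^t\cdot\frac\alpha\eta\le\frac{\alpha n}8 .
$$

The adversary stops if a further change would exceed its budget. By Markov's inequality, this has probability at most $1/8$. The two transcripts are therefore within total variation $1/8$. As $H_{+1}+H_{-1}=1$, some $v$ has $\mathbb P_v(H_v\ge1/2)\ge7/16$.

**Case 2: $\omega^2\ell$ is largest.** Use no corruption, $m=q=1$ and $D=\frac14\min\{t,\omega\sqrt\ell e^{-t}\}$. Then (13) is at most $\ell/16$. By Lemma C.1(iii), some $v$ has $\mathbb P_v(H_v\ge1/2)\ge\frac14\delta^{1/16}>\delta$.

**Case 3: $\min\{d\omega^2,\bar B\omega\}$ is largest.** Then $\omega<\bar B$, because $\ell>1$. Use no corruption, $q=1$, and

$$
m=\min\{d-1,\lfloor\bar B/\omega\rfloor\}\ge\tfrac12\min\{d,\bar B/\omega\},\qquad D=\tfrac14\sqrt m\,\omega e^{-t}.
$$

We have $D\le t/(4\sqrt m)$ since $m\omega\le\bar B\le t$, and $r\ge\mathcal Ee^{-t}/(4\sqrt6)$. By (13) and Pinsker's inequality, neighboring transcripts are within total variation $1/2$.

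We now use Assouad's argument. Averaged over the two vertices of an edge in direction $j$, the quantity $\mathbb E_v(1-v_j\bar v_j)/2$ is at least $(1-\mathrm{TV})/2\ge1/4$. Some $v$ therefore has $\mathbb E_vH_v\ge1/4$, and so $\mathbb P_v(H_v\ge1/8)\ge1/7>\delta$. This completes the proof of (14).

**Choice of $t$.** For the policy bound, write $S=S(\kappa,\mathcal E)$ and take

$$
t=\max\left\{\bar B,\ \frac S{2\sqrt\kappa},\ \frac{S^2}{4B}\right\}\le B .
$$

Then $\sqrt{tB}\ge S/2$ and $\sqrt\kappa\,t\ge S/2$. We also have $\sqrt\kappa\,\mathcal Ee^{-t}\ge S/e$ in each of the three cases:

- If $t=\bar B\le1$, use $S\le\sqrt\kappa\,\mathcal E$.
- If $t=S/(2\sqrt\kappa)$, then $\mathcal E\ge e^{2t}-1$, so $\mathcal Ee^{-t}\ge2t$.
- If $t=S^2/(4B)$, then $\kappa\mathcal E^2\ge B(e^{4t}-1)$, so $\kappa\mathcal E^2e^{-2t}\ge4Bt=S^2$.

Thus $G\ge S/(10e)$, and (12) and (14) give the policy bound.

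For estimation, take $t=\max\{\bar B,\Gamma/2\}$. The first two computations give $\min\{t,\mathcal Ee^{-t}\}\ge\Gamma/e$, and (12) and (14) apply again. ∎

### A.6 Proof of Theorem 6.3

Use Case 1 above under LTC, choosing $t$ with $\sqrt{\bar Bc\alpha/\gamma}$ in place of $\mathcal E$. Then $G\ge S_L/(10e)$. Delete the response $v'=-1$ from the decision prompt, which leaves the data unchanged. Under $\theta_{+1}$ we still have $\kappa(\pi^\star)\le\kappa$. Under $\theta_{-1}$ the null response is optimal, so $\kappa(\pi^\star)=1$.

Let $\hat p$ be the probability that $\hat\pi$ plays $v'=+1$. Its suboptimality is at least $(1-\hat p)G/4$ under $\theta_{+1}$ and at least $\hat pG/4$ under $\theta_{-1}$. The uncorrupted transcript under $\theta_{+1}$ and the corrupted one under $\theta_{-1}$ are within total variation $1/8$. Hence $\mathbb P_{+1}(\hat p\le\frac12)+\mathbb P_{-1}(\hat p>\frac12)\ge7/8$, which proves the theorem. ∎

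### A.7 Proof of Theorem 6.4

Let $\Delta=\hat\theta-\theta^\star$, and let $\pi^\lambda$ have parameter $\theta_{\rm sft}+(\theta^\star+\lambda\Delta)/\beta$ for $\lambda\in[0,1]$. Then

$$
\frac{d}{d\lambda}J(\pi^\lambda)=\frac1\beta\,\mathbb E_s\,\mathrm{Cov}_{a\sim\pi^\lambda}\big(\langle\theta^\star,\phi\rangle,\langle\Delta,\phi\rangle\big).
$$

We have $|\langle\theta^\star,\phi\rangle|\le B/2$ and $\mathbb E_s\mathrm{Var}_{\pi^\lambda}\langle\Delta,\phi\rangle=\frac12\Delta^\top\Sigma_{\pi^\lambda,\pi^\lambda}\Delta$. By Cauchy–Schwarz, the derivative is at most $(B/\beta)\sqrt{\kappa_\Pi}\|\Delta\|_\Sigma$ in absolute value. Integrate over $\lambda$ and apply Theorem 5.2. ∎

## Appendix B. Proofs of the Claims

For $\theta\in\Theta$ and $\|x\|\le1$, let $\varsigma\in\{\pm1\}$ be the sign of $\langle\theta,x\rangle$. Expanding the square shows that

$$
x=\varsigma\theta/B+x^\circ,\qquad\|x^\circ\|^2\le2(B-|\langle\theta,x\rangle|)/B. \tag{15}
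$$

**Proof of Claim A.1.** (i) The parallelogram law gives $\|\Delta\|^2\le4B^2-(2B-\tau)^2\le4B\tau$. Also $\|\theta+\theta^\star\|\ge|2b+u|\ge2|b|-|u|$, so $\tau\le2t(x)+|u|$.

Both $\|\theta\|$ and $\|\theta^\star\|$ lie in $[B-\tau,B]$, so their squares differ by at most $2B\tau$. From $2\langle\theta^\star,\Delta\rangle=\|\theta\|^2-\|\theta^\star\|^2-\|\Delta\|^2$ we get $|\langle\theta^\star,\Delta\rangle|\le3B\tau$. Thus $\tau\le k$ implies $\Delta\in K_k$.

(ii) For $\Delta\in K_k$ we have $|\langle\theta,\Delta\rangle|\le7Bk$. Put $t'=B-|b+u|$. By (15),

$$
|u|\le7k+\sqrt{8kt'}\le9k+t' .
$$

As $t(x)\le t'+|u|$, both $1+|u|$ and $1+t(x)$ are at most $10k(1+t')$. By (7),

$$
w(b+u)(1+|u|)(1+t(x))\le400k^2(1+t')^2e^{-7t'/8}\le Ck^2 .
$$

The claim follows, because $|h_x'(u)|\le w(b+u)(1+|u|)$ and $|h_x(u)|=w(b+u)|u|\le\|\Delta\|$. ∎

**Proof of Claim A.2.** Put $Y=2y-1$, $t=t(x)$ and $F(r)=\sigma(-r)w(r)$. Then

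$$
(\ln F)'(r)=-\tfrac18\sigma(r)-\tfrac78\sigma(-r)\le-\tfrac18 .
$$

Write $v=Yu$. Since $w$ is even, for either sign of $v$ we obtain

$$
(\sigma(b+u)-y)h_x(u)=-vF(Yb+v)\ge-ve^{-v/8}F(Yb)=:g(u).
$$

A value $Y$ has conditional probability $\sigma(Yb)$, and $\sigma(Yb)F(Yb)=\sigma'(b)w(b)\ge\frac12\gamma e^{t/8}$ by (7). Therefore

$$
\mathbb E[g(u)\mid x]=2\sigma'(b)w(b)\,u\sinh(u/8)\ge\gamma e^{t/8+|u|/16}\,u\sinh(u/16),
$$

where we used $\sinh(u/8)=2\sinh(u/16)\cosh(u/16)$.

On the domain of $g$ we have $v\ge-(B+Yb)$. Both $|1-v/8|e^{-v/8}$ and $\frac18|v|e^{-v/8}$ are at most $1$ for $v\ge0$, and at most $e^{|v|/4}$ for $v<0$. So $g$ is $L$-Lipschitz and $|g|\le8L$, with $L=F(Yb)e^{(B+Yb)/4}$.

If $Yb<0$, which has probability at most $e^{t-B}$, then $L\le4e^{-7t/8}e^{t/4}=4e^{-5t/8}$. If $Yb\ge0$, then

$$
L\le e^{t-B}\cdot4e^{-7t/8}e^{(2B-t)/4}=4e^{-B/2-t/8}.
$$

Hence $L\le4$ and $\mathbb E[L^2\mid x]\le32e^{-B-t/4}\le128\gamma e^{-t/4}$. ∎

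**Proof of Claim A.3.** Take $V=Ck^4(\gamma+\nu)$, and decompose each $x_i$ by (15) with $\theta=\theta^\star$. The definition of $K_k$ and the orthogonality of the Rademacher signs $\chi_i$ give

$$
W\le3k\,\mathbb E\Big|\frac1n\sum_i\chi_iL_i\varsigma_i\Big|+2\sqrt{Bk}\;\mathbb E\Big\|\frac1n\sum_i\chi_iL_ix_i^\circ\Big\|\le(3k+\sqrt{8k})\sqrt{V/n}.
$$

Using only $\|\Delta\|\le2B$ gives $W\le2B\sqrt{V/n}$. Together these yield $W\le Ck^3\gamma\bar B\omega$.

Apply Lemma C.2 with $\lambda=\gamma/128$ and $p=\ln(3\cdot2^k/\delta)\le Ck\ell$. The result follows from $V/(\lambda n)\le Ck^4\gamma\omega^2$ and $M/n\le Ck^2\gamma\omega^2$, the latter by (8). ∎

**Proof of Claim A.4.** Apply Lemma C.2 to the clean features, with $K$ the unit ball, $f_i(u)=u^2$, $L_i=2$, $M=1$ and $\lambda=1/2$. Here $W\le2/\sqrt n$. By homogeneity, the deviation for the clean features is at most

$$
\tfrac12\|\Delta\|_\Sigma^2+CB^2\big(\min\{d/n,n^{-1/2}\}+\ell/n\big).
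$$

By (8) and $B^2\le(1+B)^2\bar B$, the second term is at most $C(1+B)^2\sqrt\gamma\,\mathcal E_0^2\le Ce^{-B/4}\mathcal E_0^2$. Each replacement changes the empirical quadratic form by at most $\|\Delta\|^2/n$. ∎

## Appendix C. Auxiliary Results

Below, the $\chi_i$ are independent Rademacher signs.

**Lemma C.1 (Standard inequalities).**

*(i) (Ledoux and Talagrand, 1991, Theorem 4.12.) If $\varphi_i:\mathbb R\to\mathbb R$ are 1-Lipschitz and vanish at $0$, and $T\subset\mathbb R^n$ is bounded, then*
$$\mathbb E\sup_{t\in T}\Big|\sum_i\chi_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\chi_it_i\Big|.$$

*(ii) (Talagrand's inequality; Massart, 2000.) Let $X_i$ be independent and $\mathcal F$ a countable class of functions bounded by $M$. Put $Z=\sup_f|\sum_i(f(X_i)-\mathbb Ef(X_i))|$ and $v=\sup_f\sum_i\mathrm{Var}f(X_i)$. For $p>0$, with probability at least $1-e^{-p}$,*
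$$Z\le2\,\mathbb EZ+C\sqrt{vp}+CMp.$$

*(iii) (Bretagnolle–Huber.) For probability measures $P,Q$ and any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

The last lemma is a localization argument in the style of Bartlett, Bousquet and Mendelson (2005).

**Lemma C.2.** *Let $(x_i,o_i)$ be independent, with $\|x_i\|\le1$, and put $A=\frac1n\sum_i\mathbb Ex_ix_i^\top$. Let $K\subset\mathbb R^d$ be compact and convex, with $0\in K$. Suppose $(x_i,o_i)$ determines an $L_i$-Lipschitz function $f_i$ on $\{\langle x_i,\Delta\rangle:\Delta\in K\}$, with $f_i(0)=0$, $|f_i|\le M$ and $\mathbb E[L_i^2\mid x_i]\le V$, where $M,V>0$. Define*

$$
Z(\Delta)=\frac1n\sum_i\big(f_i(\langle x_i,\Delta\rangle)-\mathbb Ef_i(\langle x_i,\Delta\rangle)\big),\qquad W=\mathbb E\sup_{\Delta\in K}\Big|\frac1n\sum_i\chi_iL_i\langle x_i,\Delta\rangle\Big| .
$$

*For $\lambda>0$ and $p\ge1$, with probability at least $1-e^{-p}$, all $\Delta\in K$ satisfy*

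$$
|Z(\Delta)|\le\lambda\|\Delta\|_A^2+C\min\Big\{\frac{Vd}{\lambda n},W\Big\}+C\Big(\frac V\lambda+M\Big)\frac pn .
$$

*Proof.* Let $Z_r$ be the supremum of $|Z|$ over $K\cap\{\|\Delta\|_A\le r\}$. By continuity, it equals the supremum over a countable dense subset.

Almost surely each $x_i$ lies in the range of $A$, and $\mathbb E\|\frac1n\sum_i\chi_iL_ix_i\|_{A^+}^2\le Vd/n$. Extend $f_i$ by constants outside its interval. Symmetrization, Lemma C.1(i) for $t\mapsto f_i(t/L_i)$ (omitting terms with $L_i=0$), and Cauchy–Schwarz give

$$
\mathbb EZ_r\le4\min\{W,r\sqrt{Vd/n}\}.
$$

The sum of the variances is at most $nVr^2$. Put $N=(V/\lambda+M)/n$. Lemma C.1(ii) and the arithmetic–geometric mean inequality show that, with probability at least $1-e^{-p'}$,

$$
Z_r\le\frac{\lambda r^2}4+C\min\Big\{\frac{Vd}{\lambda n},W\Big\}+CNp' .
$$

Apply this with $r_j^2=2^jN/\lambda$ and $p'=p+j+1$ for every $j\ge0$. The failure probabilities sum to less than $e^{-p}$.

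Given $\Delta$, take the least $j$ with $\|\Delta\|_A\le r_j$. Then $\lambda r_j^2\le2\lambda\|\Delta\|_A^2+N$. Also $CNj\le2^jN/4+C'N=\lambda r_j^2/4+C'N$ for a universal $C'$. Substituting these two bounds proves the lemma. ∎
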